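# Error Bars Cost One Degree of Freedom: Honest Intervals for Smooth Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise scaled to smooth sensitivity can be far smaller than worst-case noise, but its scale depends on the data and is kept secret. The analyst gets an accurate answer without being told that it is accurate. We determine what it costs to tell them.

Under pure $\varepsilon$-differential privacy with smoothing parameter $t$, an error bar that fails with probability $\beta$ can have length of order $\beta^{-t/\varepsilon}$ times the smooth sensitivity. For some statistics, however, every estimate published with such a bar has error comparable to the length of the bar. Keeping the estimate accurate raises the optimal length to $\beta^{-t/(\varepsilon-t)}$. We find the whole tradeoff up to absolute constants, using explicit noise distributions and a lower bound against all algorithms. Under concentrated differential privacy, this gap between exponents closes.

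We then go beyond smooth sensitivity. For every bounded real statistic we construct one private error bar whose mean squared length, on every dataset, is within an absolute constant of that of every competitor with the same $\varepsilon$ and $\beta$.

## 1 Introduction

A curator holds a dataset $x\in\mathcal X^n$ and wants to publish a statistic $f(x)\in\mathbb R$ under differential privacy [DMNS06]. If the noise is calibrated to global sensitivity, its distribution is public, and anyone can attach an error bar to the answer.

Smooth sensitivity [NRS07] gives this up. The curator publishes $f(x)+g(x)Z$, where $Z$ has a fixed distribution but the scale $g(x)$ is confidential. Bun and Steinke [BS19] designed several distributions for $Z$, proved that heavy tails are unavoidable, and observed that such tails are a drawback for confidence intervals. Their tail bounds describe the interval available to someone who knows $g(x)$. The analyst does not know it, so we ask:

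> *What does it cost for a smooth sensitivity algorithm to publish its own error bar?*

One can always split the privacy budget and estimate $g(x)$ separately. Here that is expensive, because the budget sets the exponent of the tails. We show that much of this expense can be avoided and identify the part that cannot.

### 1.1 Background

Let $d$ denote Hamming distance on $\mathcal X^n$. Datasets at distance at most one are *neighbours*.

**Definition 1** ([DMNS06, DR16, BS16]). An algorithm with output distribution $P_x$ on input $x$ is *$\varepsilon$-DP* if $P_x(E)\le e^\varepsilon P_{x'}(E)$ for all neighbours $x,x'$ and events $E$. It is *$\frac12\varepsilon^2$-CDP* if the Rényi divergences satisfy $\mathrm D_\alpha(P_x\|P_{x'})\le\frac12\varepsilon^2\alpha$ for all neighbours and all $\alpha>1$.

**Definition 2.** Let $t>0$. Functions $f:\mathcal X^n\to\mathbb R$ and $g:\mathcal X^n\to(0,\infty)$ form a *$t$-admissible pair* if, for all neighbours,
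$$|f(x)-f(x')|\le g(x)\qquad\text{and}\qquad g(x')\le e^tg(x).$$

For bounded nonconstant $f$, the smallest such $g$ is the *smooth sensitivity* $\mathsf S^t_f$ [NRS07]. Throughout, we write
$$\Lambda(r)=\frac{e^{tr}-1}{t}.$$
Changing $k$ records of $x$ moves $f$ by at most $\Lambda(k)g(x)$.

**Definition 3.** A random interval $I(x)$ is *$\beta$-honest* if $\mathbb P[f(x)\notin I(x)]\le\beta$ for every $x$. An algorithm that outputs an estimate $M(x)$ and an interval $I(x)$ is *$(A,L,\beta)$-accurate* for $(f,g)$ if $I$ is $\beta$-honest and, for every $x$,
$$\mathbb P\big[|M(x)-f(x)|\le Ag(x)\big]\ge\tfrac34,\qquad \mathbb P\big[|I(x)|\le Lg(x)\big]\ge\tfrac34 .$$
Here $|I|$ is the length. Taking $A=\infty$ asks for the interval alone.

As a baseline, suppose we spend $\varepsilon_1$ on the estimate and $\varepsilon_2=\varepsilon-\varepsilon_1$ on adding independent Laplace noise to $\log g(x)$. With PolyPlace noise [HT24], the error of the estimate has tail exponent $\varepsilon_1/t$. The estimated scale has lower tail exponent $\varepsilon_2/t$. Their ratio has tail exponent at most $\varepsilon/2t$, so this approach gives $L=\Omega(\beta^{-2t/\varepsilon})$.

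### 1.2 Our Contributions: Studentizing Smooth Sensitivity

We release the estimate and the scale together, using correlated noise.

**Student's T (§3.1).** The simplest example extends the Student's T mechanism of [BS19].

**Proposition 4.** Let $(f,g)$ be $t$-admissible, $\nu>1$ and $s>0$. Let $N$ be standard Gaussian and let $\chi_\nu,\chi_{\nu-1}$ be chi variables with the indicated degrees of freedom, all independent. Releasing both
$$M=f(x)+\frac{g(x)}s\cdot\frac N{\chi_\nu}\qquad\text{and}\qquad \hat g=\frac{g(x)}s\cdot\frac{\chi_{\nu-1}}{\chi_\nu}$$
is $\nu\sqrt{t^2+s^2}$-DP. For every $x$, the variable $\sqrt{\nu-1}\,(M-f(x))/\hat g$ has exactly Student's T distribution with $\nu-1$ degrees of freedom.

The analyst can therefore read exact intervals from an ordinary T table. For $\nu=3$ and $s\le3.5t$, this guarantee is no worse than the bound $4t+2s$ that [BS19] gives for $M$ alone.

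**Pure DP (§3.3, §4).** In Proposition 4 the error has $\nu$ degrees of freedom and the studentized error has $\nu-1$. Our first main theorem shows that this loss is inherent.

**Theorem 5** (Estimate versus error bar). Let $0<2t\le\varepsilon\le1$ and $1/\varepsilon\le A\le L<\infty$, and put
$$\Gamma=\frac LA\,(1+tL)^{-\varepsilon/t}.$$

(a) Every $t$-admissible pair has an $\varepsilon$-DP algorithm that is $(75A,\,136L,\,\Gamma)$-accurate.

(b) There is a statistic $f$ for which no $\varepsilon$-DP algorithm is $(A/70,\,L/3,\,\min\{\Gamma,\frac14\})$-accurate for $(f,\mathsf S_f^t)$.

For fixed $\varepsilon,t$ and $\beta\to0$, the frontier is
$$\beta\cdot A\cdot L^{\varepsilon/t-1}=\Theta(1),\qquad A\le L.$$
The shortest bar has $L=\Theta(\beta^{-t/\varepsilon})$, and it forces $A=\Omega(L)$. An estimate with $A=O(1)$ forces $L=\Omega(\beta^{-t/(\varepsilon-t)})$. So the best estimate and the best error bar cannot be published together, and the gap is polynomial in $1/\beta$.

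**Concentrated DP (§3.4, §4).** Under CDP, an accurate estimate is compatible with an exponent arbitrarily close to the best possible for an interval alone.

**Theorem 6.** Let $0<\eta\le1$, $\sigma>0$, $0<\varepsilon\le1$ and $0<t\le\sigma\varepsilon$. For $0<\beta\le\frac14$, write $z_\beta=\sqrt{2\log(1/\beta)}$.

(a) Every $t$-admissible pair has a single $\frac12\varepsilon^2$-CDP release from which, for every $\beta\le\frac14$, one can compute an estimate and interval that are $\big(C/\varepsilon,\ C\Lambda((1+\eta)z_\beta/\varepsilon),\ \beta\big)$-accurate. Here $C$ depends only on $\eta$ and $\sigma$.

(b) If $0<L<\frac{t}{2(e^t-1)}\Lambda((z_\beta-3)/\varepsilon)$, then for some $f$ no $\frac12\varepsilon^2$-CDP algorithm is $(\infty,L,\beta)$-accurate for $(f,\mathsf S^t_f)$.

### 1.3 Our Contributions: Instance-Optimal Error Bars

The lower bounds above use a worst-case statistic. We also determine the shortest honest interval for a given statistic on a given dataset.

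For point estimates this question is vacuous, since a constant algorithm is perfect on one dataset [AD20]. Honesty rules out that trick. Let $\mathcal B_k(x)$ be the Hamming ball of radius $k$ around $x$, and define
$$\omega_x(k)=\sup\{|f(y)-f(y')|:y,y'\in\mathcal B_k(x)\}.$$
Let $J$ be geometric, with $\mathbb P[J\ge j]=e^{-\varepsilon j}$ for integers $j\ge0$.

**Theorem 7** (Instance optimality). There is an absolute constant $C$ with the following property. Let $f$ be bounded, $0<\varepsilon\le1$ and $0<\beta\le\frac1{30}$. Put
$$W(x)^2=\mathbb E\Big[\omega_x\big(\lceil\varepsilon^{-1}\log(1/\beta)\rceil+J\big)^2\Big].$$

(a) Every $\varepsilon$-DP, $\beta$-honest interval satisfies $\mathbb E|I(x)|^2\ge W(x)^2/C$ for all $x$.

(b) Some $\varepsilon$-DP, $\beta$-honest interval satisfies $\mathbb E|I(x)|^2\le C\,W(x)^2$ for all $x$.

The competitor in (a) may be tailored to $x$, and the algorithm in (b) gets no extra privacy budget or failure probability. The constant we obtain is large, and we make no efficiency claim for (b). The algorithms of §1.2, by contrast, need only $f(x)$, $g(x)$ and one draw from a fixed distribution on the half-plane. In §5.4 we apply Theorem 7 to the trimmed mean.

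### 1.4 Other Related Work

The closest work is by Sun, Dong and Yi [SDY23]. They construct honest intervals for smooth sensitivity, the exponential mechanism and the sparse vector technique, with utility matching the underlying mechanism up to constant factors. For small $\beta$, a constant factor in $\varepsilon/t$ changes the length polynomially, and our results determine the exponent. Humphries et al. [HLZKH26] give intervals for the private median using budget left over from the estimate. Privately estimating a sensitivity bound goes back at least to Karwa et al. [KRSY11]. Pandey et al. [PSLM26] do so for smooth sensitivity under approximate Gaussian DP. We know of no earlier lower bound that trades the estimate against the interval, and of no earlier instance-optimal interval.

For point estimates, Hladík and Tětek [HT24] attain tail exponent $\varepsilon/t$ under pure DP. Our joint release keeps that exponent. Asi and Duchi [AD20] characterize local minimax risk through the local modulus of continuity, which is essentially $\omega_x$. They attain it with an enlarged privacy budget, and Durfee [Dur25] improves their mechanism. The principle that uniform coverage bounds length at each individual parameter is classical [Pra61, CL04].

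We also borrow several techniques. Noise that decays with an invariant distance appears in the $K$-norm mechanism [HT10] and its Riemannian analogue [RBS21]. Our lower bound combines packing [HT10] with the geometric chain of datasets behind the tail bound of [BS19]. The envelope in Lemma 14 resembles the one in the extension theorem of Borgs et al. [BCSZ18], which doubles the privacy parameter.

## 2 Preliminaries

Logarithms are natural. Because the neighbour relation is symmetric, an admissible pair satisfies $|f(x)-f(x')|\le\min\{g(x),g(x')\}$ for neighbours. We use group privacy in the following form.

**Lemma 8.** Let $d(x,y)\le k$ and let $E$ be an event. Under $\varepsilon$-DP, $P_x(E)\ge e^{-\varepsilon k}P_y(E)$. Under $\frac12\varepsilon^2$-CDP, if $P_y(E)\ge\frac14$ then $\sqrt{2\log(1/P_x(E))}\le\varepsilon k+2$.

*Proof.* The first claim follows by iteration. For the second, $\mathrm D_\alpha(P_y\|P_x)\le\frac12\alpha\varepsilon^2k^2$ for all $\alpha>1$ [BS16]. Hölder's inequality gives
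$$\log(1/P_x(E))\le\tfrac12\alpha\varepsilon^2k^2+\tfrac\alpha{\alpha-1}\log4.$$
The infimum over $\alpha$ is $\frac12(\varepsilon k+\sqrt{2\log4})^2$. ∎

## 3 Studentized Noise Distributions

Every algorithm in this section outputs
$$(M,\hat g)=\big(f(x)+g(x)Z,\ g(x)V\big)\tag{1}$$
for a fixed distribution of $(Z,V)$ on $\mathbb R\times(0,\infty)$. The ratio $(M-f(x))/\hat g=Z/V$ has a public distribution, so its quantiles give honest intervals at every level.

### 3.1 Student's T

*Proof of Proposition 4.* The studentized error is $\sqrt{\nu-1}\,N/\chi_{\nu-1}$, which has the stated distribution.

Integrating out $\chi_\nu$ shows that $(N/\chi_\nu,\chi_{\nu-1}/\chi_\nu)$ has density proportional to $v^{\nu-2}(1+z^2+v^2)^{-\nu}$. Put $h=g/s$. Up to a factor that does not depend on the data, the output density at $(z,v)$ is $e^{-\nu\phi}$, where
$$\phi=\log\frac{h^2+w^2}h,\qquad w^2=(z-f)^2+v^2.$$
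We have
$$\frac{\partial\phi}{\partial\log h}=\frac{h^2-w^2}{h^2+w^2},\qquad \Big|h\frac{\partial\phi}{\partial f}\Big|\le\frac{2hw}{h^2+w^2},$$
and the squares of the right-hand sides sum to one. Interpolate $(f,\log h)$ linearly between two neighbours in unit time. Along this path, $|(\log h)'|\le t$ and $|f'|/h\le s$. By Cauchy–Schwarz, $\phi$ changes by at most $\sqrt{t^2+s^2}$. ∎

### 3.2 A Score on the Half-Plane

Proposition 4 always has $\nu<\varepsilon/t$. To reach the exact exponent, we use a score that is essentially the number of record changes needed to move $(f,g)$ to $(z,v)$. Fix a *window parameter* $B\ge0$ and define
$$D_x(z,v)=\frac1t\log\max\left\{\frac gv,\ \frac vg,\ \frac{(g+w)^2}{4gv}\right\},\qquad w=v+t\big(|z-f|-Bv\big)_+,$$
where $f=f(x)$ and $g=g(x)$. In the *window* $|z-f|\le Bv$, the score equals $|\log(v/g)|/t$. Widening the window blurs the estimate, but it makes the interval fail less often.

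**Lemma 9.** If $(f,g)$ is $t$-admissible, then $|D_x-D_{x'}|\le1$ everywhere, for all neighbours $x,x'$.

*Proof.* By symmetry it suffices to show $D_{x'}\le D_x+1$. Rescale so that $g(x)=1$, and let $\lambda=g(x')\in[e^{-t},e^t]$. The first two terms of the maximum grow by a factor of at most $e^t$.

For the third term, let $\bar w=\max\{w,1\}$. Then $(1+\bar w)^2/4v\le e^{tD_x}$, and the value of $w$ at $x'$ is at most $\bar w+t\min\{1,\lambda\}$. So it suffices to prove
$$\lambda+\bar w+t\min\{1,\lambda\}\le\sqrt{\lambda e^t}\,(1+\bar w).$$
Since $\lambda e^t\ge1$, we may take $\bar w=1$. The right side is concave in $\lambda$, and the left side is linear on $[e^{-t},1]$ and on $[1,e^t]$. At $\lambda=e^{\pm t}$ the inequality reduces to $1+t\le e^t$. At $\lambda=1$ it reduces to $1+t/2\le e^{t/2}$. ∎

Let $\mu$ be the measure $dz\,dv/v^2$, which is invariant under $(z,v)\mapsto(f+gz,gv)$. Write $D$ for the score when $(f,g)=(0,1)$.

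**Lemma 10.** If $D(z,v)\le r$, then
$$e^{-tr}\le v\le e^{tr},\qquad |z|\le Bv+\Lambda(r)\min\{1,v\}.$$
Under $\mu$, the score $D$ has density $4Bt$ on $[0,\infty)$ from points inside the window. It has density $2(3e^{tr}-e^{-tr}-2)$ at $r$ from points outside the window.

*Proof.* The set $\{D\le r\}$ is given by $e^{-tr}\le v\le e^{tr}$ and
$$|z|\le Bv+\frac{2\sqrt{ve^{tr}}-1-v}t.$$
The fraction is nonnegative on this range. The bound on $|z|$ follows because $2\sqrt{ve^{tr}}$ is at most both $v+e^{tr}$ and $1+ve^{tr}$.

Integrating against $\mu$, the part inside the window has measure $4Btr$. The rest has measure $\frac2t(3e^{tr}+e^{-tr}-4-2tr)$. Now differentiate in $r$. ∎

If $(Z,V)$ has $\mu$-density proportional to $F(D)$, then the output (1) has $\mu$-density proportional to $F(D_x)$. By invariance, the normalizing constant does not depend on $x$.

### 3.3 Exponential Weight & Pure DP

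**Theorem 11.** Let $0<t<\varepsilon$ and $B\ge0$, and let $(Z,V)$ have $\mu$-density proportional to $e^{-\varepsilon D}$. Then (1) is $\varepsilon$-DP. With $B_0=\frac{2\varepsilon+t}{\varepsilon^2-t^2}$, the normalizing constant is $\frac{4t}\varepsilon(B+B_0)$. For $r\ge0$ and $q=\Lambda(r)$,
$$\mathbb P[D(Z,V)>r]\le\frac{1+\varepsilon q}{(1+tq)^{\varepsilon/t}},\qquad
\mathbb P\big[|Z|>(B+q)V\big]\le\frac{B_0}{B+B_0}\cdot\frac{1+\varepsilon q}{(1+tq)^{\varepsilon/t}}.$$

*Proof.* Privacy follows from Lemma 9. By Lemma 10, the unnormalized mass of $\{D>r\}$ inside the window is $\frac{4t}\varepsilon Be^{-\varepsilon r}$. Outside the window it is
$$2e^{-\varepsilon r}\left(\frac{3e^{tr}}{\varepsilon-t}-\frac{e^{-tr}}{\varepsilon+t}-\frac2\varepsilon\right)\le\frac{4t}\varepsilon B_0\,(1+\varepsilon q)\,e^{-\varepsilon r}.$$
Here we used $e^{tr}=1+tq$ and $e^{-tr}\ge1-tq$, and equality holds at $r=0$. This gives the normalizing constant and the first bound. By Lemma 10, the event $|Z|>(B+q)V$ lies outside the window and forces $D>r$. This gives the second bound. ∎

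For $B=0$, the studentized error has tail $O(q^{-(\varepsilon/t-1)})$, while $Z$ itself has tail $O(q^{-\varepsilon/t})$. To see the latter, put $m=1+t|z|$ and substitute $v=mu$. The density of $Z$ is at most a constant times
$$m^{-\varepsilon/t-1}\int_0^\infty\Big(\frac{4u}{(1+u)^2}\Big)^{\varepsilon/t}\frac{du}{u^2},$$
and the integral is finite because $\varepsilon>t$.

*Proof of Theorem 5(a).* Take $B=7A$ and output $M$ with the interval $M\pm(B+L)\hat g$. Since $B_0\le\frac{10}{3\varepsilon}$ and $1+\varepsilon L\le2\varepsilon L$, Theorem 11 with $q=L$ bounds the failure probability by $\frac{20}{21}\Gamma$.

Next take $q=15/\varepsilon$ in the first bound. As $\varepsilon/t\ge2$, we have $(1+tq)^{\varepsilon/t}\ge(1+\varepsilon q/2)^2>64$, so that bound is below $\frac14$. By Lemma 10, with probability at least $\frac34$ we have $V\le1+tq\le8.5$ and $|Z|\le8.5B+15/\varepsilon\le75A$. On this event the interval has length at most $17(B+L)g(x)\le136Lg(x)$. ∎

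### 3.4 Gaussian Weight & CDP

With a Gaussian weight, $V$ is log-normal inside the window, like the hidden scale of the Laplace log-normal distribution in [BS19]. The next theorem says that the whole pair costs barely more than releasing this scale alone.

**Theorem 12.** For $0<\eta\le1$ and $\sigma>0$ there is $C_0=C_0(\eta,\sigma)$ with the following property. Let $0<\varepsilon\le1$, $0<t\le\sigma\varepsilon$ and $B=C_0/\varepsilon$. Let $(Z,V)$ have $\mu$-density proportional to $e^{-\varepsilon^2D^2/2}$. Then (1) is $\frac12(1+\eta)\varepsilon^2$-CDP, and
$$\mathbb P[\varepsilon D(Z,V)>\sigma+1+u]\le2e^{-u^2/2}\qquad\text{for all }u\ge0.$$

*Proof.* Set
$$C_0=\frac{2\sqrt{2\pi}}\eta\ \sup_{a\ge0}\ \exp\Big(a+\tfrac12(a+\sigma+3)^2-\tfrac12\big(1+\tfrac\eta2\big)(a^2-a)\Big).$$
This is finite because the coefficient of $a^2$ is negative.

Fix neighbours $x,x'$ and rescale so that $(f(x),g(x))=(0,1)$. The set $H=\{|z|\le Bv-1\}$ lies in the windows of both datasets. We first record two facts about $P_x$.

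(i) Restricted to $H$, the density of $\log v$ is at most that of $N(0,t^2/\varepsilon^2)$. Indeed, conditioned on the full window, $\log v$ has exactly this distribution.

(ii) Restricted to $H^c$, the density of $y=\varepsilon D$ is at most $\frac2{C_0}(1+y)e^{\sigma y-y^2/2}$.

To prove (ii), note that the part of the window outside $H$ has width at most $2$ in $z$. It contributes at most $4te^{tr}$ to the density of $D$ under $\mu$. By Lemma 10, the outside of the window contributes at most $8tre^{tr}$, and the normalizing constant is at least $4Bt/\varepsilon$. Substituting $r=y/\varepsilon$ and using $\varepsilon\le1$ gives (ii).

*Tail bound.* By (i), $H$ contributes at most $e^{-u^2/2}$. By (ii), so does $H^c$, using $1+y\le e^y$ and $C_0\ge2\sqrt{2\pi}\,e^{(\sigma+1)^2/2}$.

*Privacy.* The privacy loss is $\ell=\frac12\varepsilon^2(D_{x'}^2-D_x^2)$. Lemma 9 gives $|\ell|\le\varepsilon(1+y)$. Fix $\alpha>1$ and define
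$$\psi(\ell)=e^{(\alpha-1)\ell}-1+(\alpha-1)(e^{-\ell}-1).$$
Since $\mathbb E_x e^{-\ell}=1$, we have $\mathbb E_x\psi(\ell)=e^{(\alpha-1)\mathrm D_\alpha(P_x\|P_{x'})}-1$. Taylor's theorem gives
$$0\le\psi(\ell)\le\tfrac12\alpha(\alpha-1)\ell^2e^{\alpha|\ell|}.$$
Put $a=\alpha\varepsilon$ and $T=\frac12\alpha(\alpha-1)\varepsilon^2$, so that $T\ge\frac12(a^2-a)$.

On $H$, the loss $\ell$ is the log-likelihood ratio of $N(0,t^2/\varepsilon^2)$ against $N(\log g(x'),t^2/\varepsilon^2)$, evaluated at $\log v$. By (i), $\psi\ge0$ and the formula for Gaussian Rényi divergence, $H$ contributes at most $e^T-1$ to $\mathbb E_x\psi(\ell)$.

By (ii) and $(1+y)^3\le e^{3y}$, the contribution of $H^c$ is at most
$$\frac{2T}{C_0}\int_0^\infty(1+y)^3e^{a(1+y)+\sigma y-y^2/2}\,dy\le\frac{2\sqrt{2\pi}\,T}{C_0}\,e^{a+(a+\sigma+3)^2/2}\le\eta Te^{(1+\eta/2)T}.$$
Since $se^{s/2}\le e^s-1$ for $s\ge0$, this is at most $e^{(1+\eta)T}-e^T$. Adding the two contributions gives $(\alpha-1)\mathrm D_\alpha(P_x\|P_{x'})\le(1+\eta)T$. ∎

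*Proof of Theorem 6(a).* Apply Theorem 12 with $\varepsilon_0=\varepsilon/\sqrt{1+\eta}$ in place of $\varepsilon$ and $2\sigma$ in place of $\sigma$. Constants below depend only on $\eta$ and $\sigma$. Let
$$r_\beta=\frac{2\sigma+1+\sqrt{2\log(2/\beta)}}{\varepsilon_0}\le\frac{(1+\eta)z_\beta+O(1)}\varepsilon.$$
By Lemma 10, the interval $M\pm(B+\Lambda(r_\beta))\hat g$ is $\beta$-honest. With probability at least $\frac34$ we have $D\le r_{1/4}$, and hence $V=O(1)$ and $|Z|=O(1/\varepsilon)$. The length bound follows from $\Lambda(r+r')=e^{tr'}\Lambda(r)+\Lambda(r')$ and $r\le\Lambda(r)\le re^{tr}$. ∎

## 4 Lower Bounds

An accurate estimate distinguishes among many datasets of low sensitivity. On each of them, the short error bar excludes the value of $f$ at a common starting dataset. At the starting dataset, these are disjoint ways to fail, so their probabilities add.

**Proposition 13.** Let $t,\varepsilon,L>0$, $A\in(0,\infty]$ and $0<\beta\le\frac14$. Put $k_*=\frac1t\log\big(1+2L(e^t-1)\big)$. There are $n$ and $f:\{0,1\}^n\to\mathbb R$ such that the following holds for every algorithm that is $(A,L,\beta)$-accurate for $(f,\mathsf S_f^t)$.

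- If it is $\varepsilon$-DP, then $\beta\ge\frac14\max\{1,\frac L{2A}\}\,e^{-\varepsilon(k_*+1)}$.
- If it is $\frac12\varepsilon^2$-CDP, then $\sqrt{2\log(1/\beta)}\le\varepsilon(k_*+1)+2$.

*Proof.* Let $k$ be the least positive integer for which $T=\sum_{j=0}^{k-1}e^{tj}$ exceeds $2L$. Then $k\le k_*+1$. Let $N=\max\{1,\lceil T/4A\rceil\}$. Choose $\theta_1,\dots,\theta_N\in[\frac12,1]$ with pairwise distances greater than $2A/T$.

Split $n=Nk$ coordinates into $N$ blocks of size $k$, and let $y_i$ be the indicator vector of block $i$. Define $h_i(x)=(k-d(x,y_i))_+$ and
$$f(x)=\sum_{i=1}^N\theta_i\sum_{j=1}^{h_i(x)}e^{-tj},\qquad g(x)=\exp\Big(-t\sum_{i=1}^Nh_i(x)\Big).$$
Distinct $y_i$ are at distance $2k$. So for neighbours $x,x'$, at most one index $i$ has $h_i(x)+h_i(x')>0$, and that $h_i$ changes by at most one. It follows that $(f,g)$ is $t$-admissible, and hence $\mathsf S_f^t\le g$. Moreover,
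$$f(\mathbf 0)=0,\qquad g(y_i)=e^{-tk},\qquad f(y_i)=\theta_iTe^{-tk}>Lg(y_i).$$

Consider the events
$$E_i=\big\{|M-f(y_i)|\le Ae^{-tk}\ \text{ and }\ 0\notin I\big\}.$$
They are disjoint by the choice of the $\theta_i$. An interval that contains $f(y_i)$ and has length at most $Lg(y_i)$ excludes $0$. Thus $P_{y_i}(E_i)\ge1-\frac14-\frac14-\beta\ge\frac14$.

Honesty at $\mathbf 0$ gives $\beta\ge\sum_iP_{\mathbf 0}(E_i)$. Since $d(\mathbf 0,y_i)=k$ and $N\ge\max\{1,L/2A\}$, both claims follow from Lemma 8. ∎

*Proof of Theorems 5(b) and 6(b).* For Theorem 5(b), apply Proposition 13 with $A/70$ and $L/3$. Since $t\le\frac12$, we have $\frac23(e^t-1)\le t$. So any achievable $\beta\le\frac14$ satisfies $\beta\ge\frac{70}{24e}\Gamma>\Gamma$.

For Theorem 6(b), take $A=\infty$. The proposition gives $k_*\ge(z_\beta-3)/\varepsilon$. This contradicts the assumption on $L$, because $L=\frac t{2(e^t-1)}\Lambda(k_*)$. ∎

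**Remark.** The same exponents arise for a median. Give everyone in block $i$ the public value $\theta_i$. Let $f$ be the median value among those whose private bit is $1$, or $0$ if there are none. Then $f=\theta_i$ on $\mathcal B_{k-1}(y_i)$, so $\mathsf S_f^t(y_i)\le e^{-t(k-1)}$. The proof goes through with $T=e^{t(k-1)}$, using this bound in place of $g(y_i)$.

## 5 Instance-Optimal Error Bars

We now prove Theorem 7. We may assume that $f$ is not constant. For integers $K\ge0$, let $W_K(x)^2=\mathbb E[\omega_x(K+J)^2]$.

The geometric distribution is memoryless: $\mathbb E[\varphi(J)\mathbf 1_{J\ge i}]=e^{-\varepsilon i}\,\mathbb E[\varphi(J+i)]$ for $\varphi\ge0$. Hence
$$W_K(x)^2\le W_{K+i}(x)^2\le e^{\varepsilon i}W_K(x)^2.\tag{2}$$
It therefore suffices to prove each part for some $K=(\log(1/\beta)+O(1))/\varepsilon$.

### 5.1 Lower Bound

*Proof of Theorem 7(a).* Let $K=\lfloor\varepsilon^{-1}\log(1/4\beta)\rfloor$. Since $\beta\le\frac1{30}$, we have $\varepsilon K\ge1$. Fix $x$, and define the nondecreasing sequence $\Omega_j=\sup_{y\in\mathcal B_j(x)}\omega_y(K)$.

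If $y'\in\mathcal B_K(y)$, then $I(y)$ misses $f(y')$ with probability at most $e^{\varepsilon K}\beta\le\frac14$. So $I(y)$ contains any two given values of $f$ on $\mathcal B_K(y)$ with probability at least $\frac12$. Transferring this event to $x$ by Lemma 8 and taking suprema gives
$$\mathbb P\big[|I(x)|\ge\Omega_j\big]\ge\tfrac12e^{-\varepsilon j}\quad\text{for all }j.$$
Therefore $\mathbb E|I(x)|^2\ge\frac12\mathbb E\,\Omega_J^2$.

Now take $y\in\mathcal B_{K+j}(x)$ and a path of neighbours $x=p_0,\dots,p_{K+j}=y$. The balls $\mathcal B_K(p_{j-iK})$ for $0\le i\le j/K$ overlap consecutively. The first contains $y$ and the last contains $x$. Hence
$$\omega_x(K+j)\le2\sum_{0\le i\le j/K}\Omega_{j-iK}.$$
By Minkowski's inequality and memorylessness,
$$W_K(x)\le2\sum_{i\ge0}e^{-\varepsilon iK/2}\,(\mathbb E\,\Omega_J^2)^{1/2}\le6\,(\mathbb E\,\Omega_J^2)^{1/2}.$$
Thus $\mathbb E|I(x)|^2\ge W_K(x)^2/72$. ∎

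### 5.2 Trimming the Tails of a Private Algorithm

To match this bound, an output that is typical only for datasets at distance $k$ or more must be discounted by $e^{-\varepsilon k}$, with the full $\varepsilon$. The next lemma achieves this starting from an algorithm that has budget to spare. We identify distributions with their densities.

**Lemma 14.** Let $0<\varepsilon\le1$. Let $P_x$ be continuous probability densities on the half-plane with $P_x\le e^{0.8\varepsilon}P_{x'}$ for all neighbours. Let $G_x$ be open sets with $P_x(G_x)\ge\frac{79}{80}$. Then there is an $\varepsilon$-DP family of probability densities $Q_x$ with
$$Q_x\le F_x:=2\sup_ye^{-\varepsilon d(x,y)}P_y\mathbf 1_{G_y}.$$

*Proof.* The function $F_x$ is lower semicontinuous, hence measurable. It satisfies $F_x\le e^\varepsilon F_{x'}$ for neighbours, and $F_x\ge2P_x$ on $G_x$. By continuity there is $\lambda_x\in[1,2]$ such that
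$$Q_x=\min\{\lambda_xP_x,F_x\}$$
has mass one. Note that $Q_x=\lambda_xP_x$ on $G_x$. It suffices to show that $\lambda_{x'}\le e^{0.2\varepsilon}\lambda_x$ for neighbours, since then both terms of the minimum change by a factor of at most $e^\varepsilon$.

We may assume $\lambda_{x'}\ge\lambda_x$, which implies $Q_{x'}\ge e^{-\varepsilon}Q_x$. Let $E$ be the complement of $G_x\cap G_{x'}$, and put $a=P_x(E)$ and $b=Q_x(E)$. Then $a\le\frac{1+e}{80}\le\frac1{20}$ and $b=1-\lambda_x(1-a)\le a$. Computing each multiplier from the mass outside $E$ gives
$$\frac{\lambda_{x'}}{\lambda_x}\le\frac{1-e^{-\varepsilon}b}{1-b}\cdot\frac{1-a}{1-e^\varepsilon a}\le\exp\Big(\frac{\varepsilon a}{1-a}+\frac{(e-1)\varepsilon a}{1-ea}\Big)\le e^{0.2\varepsilon}.\qquad∎$$

### 5.3 Upper Bound

*Proof of Theorem 7(b).* Let $t=0.6\varepsilon$ and $\ell=\lceil1/\varepsilon\rceil$. Let $K\ge\ell$ be an integer, to be chosen below.

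**An admissible pair.** Define
$$R(x)=\max_{j\ge0}e^{-tj}\omega_x(K+j),\qquad c(x)=\frac1\ell\sum_{k=0}^{\ell-1}\ \sup_{y\in\mathcal B_k(x)}f(y).$$
For neighbours we have $\mathcal B_k(x')\subseteq\mathcal B_{k+1}(x)$. This gives $R(x')\le e^tR(x)$. By telescoping, it also gives $c(x')-c(x)\le\omega_x(\ell)/\ell\le\varepsilon R(x)$. Since $e^t\le2$, the pair $(c,2\varepsilon R)$ is $t$-admissible. Also, $|c(x)-f(y)|\le R(x)$ for all $y\in\mathcal B_K(x)$.

**The algorithm.** Apply Theorem 11 to this pair with $B=0$ and privacy parameter $0.8\varepsilon$. Record the output $(z,v)$ as $(z,h)$, where $h=v/\varepsilon$. The normalizing constant is at least $1/\varepsilon$, so the density $P_x$ with respect to $dz\,dh/h^2$ is at most $1$.

Let $G_x=\{D_x<r\}$, where $\Lambda(r)=C_1/\varepsilon$. The complement of $G_x$ has probability at most $(1+0.8C_1)(1+0.6C_1)^{-4/3}$. Fix an absolute constant $C_1$ that makes this at most $\frac1{80}$.

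By Lemma 10, there is an absolute constant $\kappa\ge1$, independent of $K$, such that every $(z,h)\in G_y$ satisfies
$$R(y)/\kappa\le h\le\kappa R(y)\qquad\text{and}\qquad|z-f(y')|\le\kappa h\ \text{ for all }y'\in\mathcal B_K(y).\tag{3}$$

Draw $(z,h)$ from the density $Q_x$ of Lemma 14 and output $I=[z-2\kappa h,\ z+2\kappa h]$. This is $\varepsilon$-DP.

Let $U_k=\bigcup_{y\in\mathcal B_k(x)}G_y$. These sets increase with $k$, so $\sup_ke^{-\varepsilon k}\mathbf 1_{U_k}=\mathbb E\,\mathbf 1_{U_J}$. Hence, for every measurable $\varphi\ge0$,
$$\mathbb E_{Q_x}[\varphi]\le2\,\mathbb E\int_{U_J}\varphi\,\frac{dz\,dh}{h^2}.\tag{4}$$

**Coverage.** Let $E=\{|z-f(x)|>2\kappa h\}$ be the failure event. By (3), $E\cap U_k$ is empty for $k\le K$.

Fix $j\ge0$ and let $w=\omega_x(j)$. Take $(z,h)\in E\cap G_y$ with $d(x,y)\le K+j$, and put $u=|z-f(x)|$. Choose $y'\in\mathcal B_j(x)\cap\mathcal B_K(y)$. By (3), $|z-f(y')|<u/2$, so
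$$u/2<|f(y')-f(x)|\le w.$$
In particular, $E\cap U_{K+j}$ is empty if $w=0$.

The ball $\mathcal B_{K+j}(y)$ contains both $x$ and $y'$. The ball $\mathcal B_{K+2j}(y)$ contains all of $\mathcal B_j(x)$. The definition of $R(y)$ therefore gives
$$\kappa h\ge R(y)\ge\max\{e^{-tj}u/2,\ e^{-2tj}w\}.$$
Integrating over $h$ and then over $z$,
$$\int_{E\cap U_{K+j}}\frac{dz\,dh}{h^2}\le2\kappa e^{tj}\int_0^{2w}\frac{du}{\max\{u/2,\ e^{-tj}w\}}=4\kappa e^{tj}(1+tj).$$

The variable $\varepsilon J$ is stochastically dominated by a standard exponential. By (4) and memorylessness,
$$Q_x(E)\le8\kappa e^{-\varepsilon K}\int_0^\infty e^{-0.4s}(1+0.6s)\,ds=50\kappa e^{-\varepsilon K}.$$
Choosing $K=\lceil\varepsilon^{-1}\log(50\kappa/\beta)\rceil$ makes $I$ $\beta$-honest.

**Length.** Let $\rho_k=\max_{j\ge0}e^{-tj}\omega_x(K+k+j)$. For $y\in\mathcal B_k(x)$, both $R(y)$ and $|f(y)-f(x)|$ are at most $\rho_k$. By (3),
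$$U_k\subseteq\big\{h\le\kappa\rho_k,\ \ |z-f(x)|\le(1+\kappa^2)\rho_k\big\}.$$
Taking $\varphi=h^2$ in (4) gives $\mathbb E\,h^2\le4\kappa(1+\kappa^2)\,\mathbb E\rho_J^2$.

Since $\omega_x$ is nondecreasing,
$$\rho_k^2\le(1-e^{-2t})\sum_{j\ge0}e^{-2tj}\omega_x(K+k+j)^2.$$
By (2),
$$\mathbb E\rho_J^2\le\frac{1-e^{-1.2\varepsilon}}{1-e^{-0.2\varepsilon}}\,W_K(x)^2\le6\,W_K(x)^2.$$
Finally, $|I|=4\kappa h$, and $W_K(x)=O(W(x))$ by (2). ∎

### 5.4 Trimmed Mean

Consider the statistic studied in [BS19]: truncate each record to $[a,b]$, discard the $m$ smallest and $m$ largest values, and average the rest. Here $n>2m$.

**Corollary 15.** Let $0<\varepsilon\le1$ and $0<\beta\le\frac1{30}$. There is an $\varepsilon$-DP, $\beta$-honest interval for the trimmed mean such that, for every $x\in\mathbb R^n$,
$$\mathbb E|I(x)|^2=O\left(\frac{(\max_ix_i-\min_ix_i)^2\log^2(1/\beta)}{\varepsilon^2(n-2m)^2}+\frac{(b-a)^2e^{-\varepsilon m}}\beta\right).$$

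*Proof.* Let $x_{(1)}\le\dots\le x_{(n)}$ be the truncated records. Changing $k\le m$ records keeps the $i$th order statistic in $[x_{(i-k)},x_{(i+k)}]$ for $m<i\le n-m$. Each gap between consecutive records lies in at most $2k$ of these intervals. Hence
$$\omega_x(k)\le\frac{2k\,(x_{(n)}-x_{(1)})}{n-2m}.$$
For $k>m$ we use $\omega_x(k)\le b-a$.

The radius $\lceil\varepsilon^{-1}\log(1/\beta)\rceil+J$ has second moment $O(\log^2(1/\beta)/\varepsilon^2)$. It exceeds $m$ with probability at most $e^{-\varepsilon m}/\beta$. Now apply Theorem 7(b). ∎

This interval covers the trimmed mean of the sample, and its coverage needs no assumption on the data. For independent $\sigma$-subgaussian records with a common mean, the squared range in the bound has expectation $O(\sigma^2\log2n)$.
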